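# How Large Must the Trees in a Combinatorial Preconditioner Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Forest preconditioners for proximal algorithms achieve a bounded condition number on general sparse graphs, but the known constructions use a spanning tree. We determine what trees with at most $s$ edges can achieve. On every graph of bounded degree, overlapping trees of this size divide the squared condition number by a factor of order $s$, until it is bounded, while their total size stays linear. This trade-off is optimal and has no logarithmic loss. A bounded condition number is reached by trees whose size is of the order of the inverse spectral gap, with each edge used four times. Using each edge once does not suffice. On planar graphs, the optimal size is the inverse edge expansion, up to a constant. The main tool makes a random walk deterministic at all but $O(k)$ places, while retaining its Dirichlet form on a given $k$-dimensional space.

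## 1 Introduction

Total variation regularization on a weighted graph $\mathcal G=(\mathcal V,\mathcal E,\omega)$ leads to the saddle-point problem
$$
\min_{u\in\mathbb R^{\mathcal V}}\ \max_{\|p\|_\infty\le1}\ G(u)+\langle Ku,p\rangle,\qquad K=\operatorname{diag}(\omega)\nabla, \tag{1}
$$
where $G$ is convex and $(\nabla u)_e=u_i-u_j$ for $e=(i,j)$. A standard solver is the primal-dual hybrid gradient (PDHG) method [5], often combined with diagonal scaling [16].

Möllenhoff, Ye, Wu and Cremers [14] precondition (1) by partitioning $\mathcal E$ into forests. The dual update then consists of independent total variation problems on trees, which have fast direct solvers [10]. They prove that the rows and columns of a grid give condition number $\sqrt2$. On general graphs they control the condition number by nested forests, and Ye et al. [21] adapt these to the active set. The first of the nested forests in [14] is always a spanning tree. The experiments there show that solving on this one large tree can cancel the savings in iterations.

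Small subproblems have been studied in related settings. Tansey and Scott [19] split a graph into trails and observe that shorter trails slow down convergence. Rates for block gossip are known once a family of blocks is given [8, 12], and good families of paths are known for grids and random geometric graphs [4]. To our knowledge, none of these works determines what a prescribed tree size can achieve on an arbitrary graph.

In this work, we answer this question for graphs of bounded degree. Let $\lambda$ be the spectral gap, so that diagonal scaling gives a condition number $\kappa$ with $\kappa^2\asymp1/\lambda$ at best. We construct weighted trees with at most $s$ edges each, and $O(|\mathcal E|)$ edges in total, for which
$$
\kappa^2=O\Big(1+\frac1{s\lambda}\Big)
$$
(Theorem 9). For $s\asymp1/\lambda$, unweighted trees covering each edge four times suffice, and a true partition suffices if all edges have small effective resistance (Corollary 11). Thus the required tree size does not depend on the number of vertices. We show that these bounds are sharp and that some overlap is necessary in general (Section 4). With the help of known routing theorems, we also find the optimal size for each individual graph, up to a constant if it is planar and up to a polylogarithm otherwise (Theorem 12).

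## 2 Tree Size and Condition Number

Throughout, $\mathcal G$ is connected and loopless, with $n\ge2$ vertices, $m$ edges, positive weights and degrees at most $\Delta$, where $\Delta\ge2$. Parallel edges are allowed. The letters $c,C$ denote positive constants that depend only on $\Delta$. For a symmetric matrix $P$ we write $P(u)=\langle u,Pu\rangle$, and we identify $P$ with this form. For $S\subseteq\mathcal V$ put
$$
\operatorname{Var}_S(u)=\min_{a\in\mathbb R}\sum_{v\in S}(u_v-a)^2 .
$$

Let $\mathcal L=\nabla^\top\nabla$, let $\lambda$ be its second smallest eigenvalue, and let $h=\min_{0<|A|\le n/2}|\partial A|/|A|$ be the edge expansion. Recall that $h\ge\lambda/2$.

As in [14], we keep the Euclidean metric for $u$ and judge a dual preconditioner $T$ by $\kappa(T^{-1/2}K)$, the ratio of the largest to the smallest nonzero singular value. Every diagonal $T$, including $T=I$, has $\kappa^2\ge2/\lambda$. Indeed, if $w$ is the largest edge weight of the Laplacian $K^\top T^{-1}K$, then its largest eigenvalue is at least $2w$ and its second smallest is at most $w\lambda$.

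We allow an edge to be shared between trees, as in tree-reweighted message passing [20].

**Definition 1.** A *fractional partition* is a finite list of subtrees $\mathcal T_l=(\mathcal V_l,\mathcal E_l)$ of $\mathcal G$ with weights $\theta_l>0$, such that $\sum_{l:\,e\in\mathcal E_l}\theta_l=1$ for every edge $e$. Its *size* is $\max_l|\mathcal E_l|$ and its *cost* is $\sum_l|\mathcal E_l|$. It is an *$r$-fold partition* if all $\theta_l=1/r$, and an *ordinary partition* if $r=1$.

Let $K_l$ consist of the rows of $K$ indexed by $\mathcal E_l$. Stack the matrices $\theta_lK_l$ to form $\tilde K$. Since $\|\tilde Ku\|_1=\|Ku\|_1$, we may replace $K$ by $\tilde K$ in (1). The preconditioner $T$ is block diagonal with blocks $\theta_lK_lK_l^\top$. For ordinary partitions this is exactly the preconditioner of [14].

The matrix $K_l^\top(K_lK_l^\top)^{-1}K_l$ projects onto the mean-zero functions supported on $\mathcal V_l$. Hence
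$$
\Pi:=\tilde K^\top T^{-1}\tilde K=\sum_l\theta_l\operatorname{Var}_{\mathcal V_l},\qquad
\kappa^2=\frac{\lambda_{\max}(\Pi)}{\lambda_{\min>0}(\Pi)} .
$$
The kernel of $\Pi$ consists of the constants. Its trace is $m\ge n-1$, and the trees through any vertex have total weight at most $\Delta$. Therefore
$$
1\le\lambda_{\max}(\Pi)\le\Delta . \tag{2}
$$
In particular, the number of forests into which the trees are grouped plays no role.

## 3 Small-Tree Preconditioners

By (2), the task is to bound $\Pi$ from below. Our target is the form
$$
Y_t(u)=\min_w\ \big\{\|u-w\|^2+t\mathcal L(w)\big\},\qquad\text{that is,}\qquad Y_t=t\mathcal L(I+t\mathcal L)^{-1}.
$$
Its smallest nonzero eigenvalue is $t\lambda/(1+t\lambda)$.

We remark that Pilavcı et al. [15] obtain $Y_t$ as the expected projection of a random spanning forest. That forest has no fixed bound on its tree size. Moreover, replacing an expectation by independent samples costs a factor $\log n$ in the usual concentration bounds. Our construction avoids both problems.

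Section 3.1 gives a lower bound and two sufficient conditions. Section 3.2 removes most of the randomness from a random walk. Section 3.3 builds the preconditioners, and Section 3.4 describes the resulting dual update.

### 3.1 Preconditioning via Clusters

**Theorem 2.** *Every fractional partition of size at most $s$ satisfies*
$$
\kappa^2\ge\max\Big\{\frac1{sh},\ \frac1{s^2\lambda}\Big\}.
$$

*Proof.* Let $A$ attain $h$. A tree contributes to $\Pi(\mathbf 1_A)$ only if it contains an edge of $\partial A$, and then $\operatorname{Var}_{\mathcal V_l}(\mathbf 1_A)\le(s+1)/4\le s/2$. So $\Pi(\mathbf 1_A)\le s|\partial A|/2$, whereas $\operatorname{Var}_{\mathcal V}(\mathbf 1_A)\ge|A|/2$. This gives $\lambda_{\min>0}(\Pi)\le sh$.

Comparing each vertex of a tree with a root gives $\operatorname{Var}_{\mathcal V_l}(u)\le s^2\sum_{e\in\mathcal E_l}(\nabla u)_e^2$. Thus $\Pi\preceq s^2\mathcal L$. Now apply (2). ∎

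For an integer $1\le b\le n$, a system of *$b$-clusters* is a partition of $\mathcal V$ into connected sets $V_1,\dots,V_k$ with $b\le|V_i|\le\Delta b$. Such a system always exists. Root a spanning tree at a leaf, and repeatedly cut off a lowest subtree having at least $b$ vertices. Each piece has at most $1+(\Delta-1)(b-1)$ vertices. Fewer than $b$ vertices remain at the end, and we add them to the last piece.

Let $\mathcal U$ be the space of functions that are constant on each cluster. Its dimension is $k\le n/b$. For $u\in\mathcal U$, we write $u_i$ for the value on $V_i$. The next lemma shows that it suffices to work on $\mathcal U$.

**Lemma 3.** *Let $0\preceq Y\preceq I$ and $0\preceq P\preceq C_0I$. If $Y(u)\le C_0P(u)$ on $\mathcal U$, then*
$$
Y\preceq4C_0P+(4C_0^2+2)\sum_i\operatorname{Var}_{V_i}.
$$

*Proof.* Write $u=\bar u+u'$ with $\bar u\in\mathcal U$ and $u'\perp\mathcal U$, so that $\|u'\|^2=\sum_i\operatorname{Var}_{V_i}(u)$. Combine $Y(u)\le2Y(\bar u)+2\|u'\|^2$ with $P(\bar u)\le2P(u)+2C_0\|u'\|^2$. ∎

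If the aim is a bounded condition number, we may even ignore a small fraction of the clusters. A single flow computation repairs them.

**Lemma 4.** *For every $\rho_0\ge1$ there is $\varepsilon=\varepsilon(\rho_0,\Delta)>0$ with the following property. Let $\mathcal G_1,\mathcal G_2$ be edge-disjoint connected graphs on $\mathcal V$ with degrees at most $\Delta$, and fix $b$-clusters of $\mathcal G_1$. Let $0\preceq P\preceq C_0I$ with $P\mathbf 1=0$. Assume that*

1. *$\mathcal G_2$ has edge expansion at least $1/(\varepsilon b)$;*
2. *there is $\rho:\mathcal V\to[0,\rho_0]$ with $\sum_v\rho_v\le\varepsilon n$ such that all mean-zero $u\in\mathcal U$ satisfy*
$$\|u\|^2\le C_0P(u)+\sum_v\rho_vu_v^2 .$$

*Then $\mathcal G_1\cup\mathcal G_2$ contains edge-disjoint trees with at most $C'b$ edges each, whose projections have a sum $P'$ with $P+P'\succeq c'\operatorname{Var}_{\mathcal V}$. The constants $c',C'>0$ depend only on $\rho_0,C_0,\Delta$.*

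*Proof.* Put $\nu=\lceil8\rho_0\Delta(\Delta+1)\rceil$ and $\varepsilon=1/(16\Delta\nu)$. Call a cluster *bad* if the mean of $\rho$ on it exceeds $1/4$, and *good* otherwise. The bad clusters contain at most $4\varepsilon n$ vertices.

We first find edge-disjoint paths in $\mathcal G_2$, with $\nu$ of them starting in each bad cluster and all of them ending in different good clusters. By the integral max-flow min-cut theorem, it suffices that every $A\subseteq\mathcal V$ satisfies
$$
\nu\cdot\#\{\text{bad clusters inside }A\}\le|\partial_{\mathcal G_2}A|+\#\{\text{good clusters meeting }A\}.
$$
For $|A|\le n/2$, the left side is at most $\nu|A|/b$, and condition 1 applies. For $|A|>n/2$, the left side is at most $4\nu\varepsilon n/b=n/(4\Delta b)$. At least this many good clusters meet $A$.

We assign to each path a set $Z$ of $b$ vertices. If the path has at least $b$ vertices, truncate it to its first $b$ vertices and let these form $Z$. Otherwise, attach its terminal cluster to it and choose $Z$ inside that cluster. Each vertex lies in at most $\Delta+1$ of the sets $Z$.

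For each bad cluster $V_i$, take a spanning tree of the union of $V_i$, its $\nu$ paths and their attached clusters, using edges of $\mathcal G_1$ inside these clusters. Let $S_i$ be its vertex set. Give every unattached good cluster its own spanning tree in $\mathcal G_1$. All these trees are edge-disjoint and have $O(\nu\Delta b)$ edges each. Every cluster is assigned to exactly one tree that contains it, so $P'\succeq\sum_i\operatorname{Var}_{V_i}$.

Let $u\in\mathcal U$, and let $Z$ belong to a path from $V_i$. Comparing with the mean of $u$ on $S_i$ gives $\sum_{v\in Z}(u_v-u_i)^2\le4\operatorname{Var}_{S_i}(u)$. Hence
$$
bu_i^2\le2\sum_{v\in Z}u_v^2+8\operatorname{Var}_{S_i}(u).
$$
Summing over all paths gives $\nu b\sum_{i\text{ bad}}u_i^2\le2(\Delta+1)\|u\|^2+8\nu P'(u)$. Consequently,
$$
\sum_v\rho_vu_v^2\le\tfrac14\|u\|^2+\rho_0\Delta b\sum_{i\text{ bad}}u_i^2\le\tfrac12\|u\|^2+8\rho_0\Delta P'(u).
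$$
By condition 2, $\operatorname{Var}_{\mathcal V}\le2C_0P+16\rho_0\Delta P'$ on $\mathcal U$. Since $P'\preceq2\Delta I$, Lemma 3 applies to $P+P'$ and completes the proof. ∎

### 3.2 Freezing a Random Walk

Let $\mathcal H$ be a connected graph on $\mathcal V$ whose degrees are even and at most $2\Delta$. Fix an Euler tour $v_0,\dots,v_{m'-1}$, where $m'\le\Delta n$. We call the elements of $\mathbb Z/2m'\mathbb Z$ *slots*, and place them over the vertices by $\pi(2i)=\pi(2i+1)=v_i$. The step $2i\to2i+1$ stays at a vertex, and the step $2i+1\to2i+2$ traverses an edge.

If a vertex is visited at times $i_1,\dots,i_d$, pair the slot $2i_j+1$ with the slot $2i_{j+1}$, with $j$ taken modulo $d$. These pairs are called *switches*. They partition the slots. The switches and the staying steps link the slots over each vertex into one cycle, of length at most $2\Delta$. Two-way switches are a standard way to encode transitions in Eulerian graphs; see e.g. [2].

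Give each switch $z=\{x,x'\}$ a probability $q_z\in[0,1]$, and put $\beta_z=e_x-e_{x'}$. The walk moves from a slot to the next one, and then jumps to the partner of that slot with the probability of their switch. Its transition matrix is doubly stochastic:
$$
M=\Sigma\Big(I-\sum_zq_z\beta_z\beta_z^\top\Big),\qquad(\Sigma g)_x=g_{x+1}.
$$
A switch is *frozen* if $q_z\in\{0,1\}$, and *open* otherwise.

Fix an integer $t\ge1$. The matrix
$$
R=(I+t(I-M))^{-1}=\sum_{j\ge0}\frac{t^j}{(t+1)^{j+1}}M^j
$$
runs the walk for a geometric number of steps with mean $t$. Its Dirichlet form is
$$
X_q(f)=\langle f,f-Rf\rangle=\tfrac12\sum_{x,y}R_{xy}(f_x-f_y)^2 .
$$
If $g=Rf$, then $f-g=t(I-M)g$. If $g=R^\top f$, then $f-g=t(I-M^\top)g$. In both cases,
$$
X_q(f)=\|f-g\|^2+t\langle g,(I-M)g\rangle. \tag{3}
$$
We write $X_{1/2}$ for the form with all $q_z=1/2$, and $Y^{\mathcal H}_t$ for the form $Y_t$ of the graph $\mathcal H$.

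**Lemma 5.** *For all $u\in\mathbb R^{\mathcal V}$, we have $X_{1/2}(u\circ\pi)\ge c\,Y^{\mathcal H}_t(u)$.*

*Proof.* Let $f=u\circ\pi$ and $g=Rf$. With a prime denoting the partner of a slot,
$$
\langle g,(I-M)g\rangle=\tfrac14\sum_x\big[(g_x-g_{x+1})^2+(g_x-g_{(x+1)'})^2\big].
$$
Up to a constant, this bounds the sum of squared differences of $g$ along the tour and across the switches. Let $w_v$ be the value of $g$ at one slot over $v$. Since the slots over each vertex form a cycle of bounded length, $\mathcal L_{\mathcal H}(w)\le C\langle g,(I-M)g\rangle$. Also $\|u-w\|\le\|f-g\|$. The claim follows from (3). ∎

The form $X_q$ is nonlinear in $q$. Nevertheless, each open switch admits two moves with exactly opposite effects, and one of them freezes it.

**Lemma 6.** *For every open switch $z$ there are two values in $[0,1]$, at least one of which is $0$ or $1$, such that substituting them for $q_z$ changes $X_q$ into $X_q+D_z$ and $X_q-D_z$, respectively. Moreover, there are forms $E_z\succeq0$ with*
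$$
-E_z\preceq D_z\preceq E_z,\qquad\sum_{z\text{ open}}E_z\preceq2X_q .
$$

*Proof.* Adding $\delta\in[-q_z,1-q_z]$ to $q_z$ adds $t\delta\,\Sigma\beta_z\beta_z^\top$ to $R^{-1}$. By the Sherman–Morrison formula, $X_q(f)$ changes by
$$
t\,\tau(\delta)\,\langle\Sigma\beta_z,R^\top f\rangle\langle\beta_z,Rf\rangle,\qquad
\tau(\delta)=\frac{\delta}{1+\gamma\delta},\qquad\gamma=t\beta_z^\top R\Sigma\beta_z .
$$
The denominator stays positive, because $I+t(I-M)$ is invertible for every choice of probabilities. So $\tau$ ranges over an interval $[-\tau_-,\tau_+]$ with $\tau_\pm>0$, and
$$
\frac1{\tau_+}+\frac1{\tau_-}=\Big(\frac1{1-q_z}+\gamma\Big)+\Big(\frac1{q_z}-\gamma\Big)=\frac1{q_z(1-q_z)} .
$$
Thus $\tau_0:=\min(\tau_+,\tau_-)\le2q_z(1-q_z)$. Choose the two moves with $\tau=\pm\tau_0$. One of them freezes $z$, and $|D_z(f)|$ is at most
$$
E_z(f):=t\,q_z(1-q_z)\big(\langle\Sigma\beta_z,R^\top f\rangle^2+\langle\beta_z,Rf\rangle^2\big).
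$$

The vectors $\beta_z$ are orthogonal and have squared norm $2$. Hence, for every $g$,
$$
\sum_zq_z(1-q_z)\langle\beta_z,g\rangle^2=\tfrac12\big(\|g\|^2-\|Mg\|^2\big)\le\langle g,(I-M)g\rangle .
$$
The same holds with $\Sigma\beta_z$ and $M^\top$ in place of $\beta_z$ and $M$. Apply these two bounds to $g=Rf$ and $g=R^\top f$, respectively, and use (3). ∎

We now choose a sequence of such moves. The potential below is the barrier of Batson, Spielman and Srivastava [3], with its position optimized as in [1]. Signed moves of this kind are used to sparsify linear sums of matrices in [11, 17]. Lemma 6 makes them available for the resolvent.

**Theorem 7.** *For every $k$-dimensional space of functions on the slots, there is a choice of $q$ with at most $1200^2k$ open switches such that $X_q\ge\frac12X_{1/2}$ on that space.*

*Proof.* Every $X_q$ vanishes on constants, and $X_{1/2}$ vanishes only on constants. After passing to a complement of the constants, we may therefore regard all forms as $k\times k$ matrices with $X_{1/2}=I$. The case $k=0$ is trivial.

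Let $N$ be the number of open switches, and put $N_0=1200^2k$. Start with $q\equiv1/2$. We may assume that $N>N_0$. Define
$$
\Omega(q)=600\sqrt{k/N}+\max\Big\{\ell-\frac1N\operatorname{tr}(X_q-\ell I)^{-1}\ :\ \ell\le1,\ \ell<\lambda_{\min}(X_q)\Big\}.
$$
The choice $\ell=1-\sqrt{k/N}$ shows that initially $\Omega\ge1$. We claim that, as long as $N>N_0$, some move increases $\Omega$ by at least $20\xi$, where $\xi=\sqrt{k/N^3}$.

Let $\ell$ attain the maximum, and put $B=(X_q-\ell I)^{-1}$. The derivative in $\ell$ is nonnegative there. So $\operatorname{tr}B^2\le N$, and hence $\operatorname{tr}B\le\sqrt{kN}$. Since $X_q\preceq B^{-1}+I$ and $k\le N$, Lemma 6 gives
$$
\sum_{z\text{ open}}\Big(\frac{\operatorname{tr}(BE_z)}{\sqrt{kN}}+\frac{\operatorname{tr}(B^2E_z)}{N}\Big)
\le\frac{2(k+\operatorname{tr}B)}{\sqrt{kN}}+\frac{2(\operatorname{tr}B+\operatorname{tr}B^2)}{N}\le8 .
$$
Thus some open switch $z$ satisfies
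$$
\operatorname{tr}(BE_z)\le\alpha:=8\sqrt{k/N}\le\tfrac12,\qquad\operatorname{tr}(B^2E_z)\le8 .
$$

Put $H=B^{1/2}D_zB^{1/2}$ and $F=B^{1/2}E_zB^{1/2}$. Since $-F\preceq H\preceq F$, we can write $H=F^{1/2}JF^{1/2}$ with $J$ symmetric and $\|J\|\le1$. It follows that $\|H\|\le\alpha$ and $H^2\preceq\alpha F$. In particular, the same $\ell$ is admissible after either move.

Let $\Phi_\pm=\operatorname{tr}(X_q\pm D_z-\ell I)^{-1}=\operatorname{tr}\big(B(I\pm H)^{-1}\big)$. Using $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$, we obtain
$$
\frac{\Phi_++\Phi_-}2\le\operatorname{tr}B+2\alpha\operatorname{tr}(B^2E_z)\le\operatorname{tr}B+128N\xi,
\qquad\Phi_\pm\le2\sqrt{kN}.
$$
With $N$ held fixed, the two moves therefore lower $\Omega$ by at most $128\xi$ on average.

A freezing move also replaces $N$ by $N-1$. This raises the first term of $\Omega$ by at least $300\xi$, and lowers our bound for the second by at most $2\sqrt{kN}/(N(N-1))\le4\xi$. At least one of the two moves freezes $z$. The average change is thus at least $-128\xi+296\xi/2=20\xi$, which proves the claim.

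We have $\xi\ge(m')^{-3/2}$, and $\Omega\le3/2$ while $N\ge N_0$. So $N=N_0$ is reached after $O((m')^{3/2})$ moves. At that point $1\le\Omega\le\frac12+\lambda_{\min}(X_q)$. ∎

**Corollary 8.** *Given $t$ and $b$-clusters of any graph on $\mathcal V$, there is a choice of $q$ and a partition of the slots into pieces of at most $b$ slots, called loops and segments, such that:*

1. *$X_q(u\circ\pi)\ge c\,Y^{\mathcal H}_t(u)$ for all $u\in\mathcal U$.*
2. *There are at most $Cn/b$ segments. The walk enters a segment only at its first slot and leaves it only from its last. It never enters or leaves a loop.*
3. *The images of the pieces under $\pi$ are the vertex sets of edge-disjoint trees in $\mathcal H$.*

*Proof.* Apply Theorem 7 to $\{u\circ\pi:u\in\mathcal U\}$. Together with Lemma 5, this gives property 1 with $N\le Cn/b$ open switches.

Call a step $x\to y$ *forced* if $M_{xy}=1$. By double stochasticity, $y$ then has no other predecessor. The forced steps split the slots into $2N$ directed paths and some cycles. The cycles with at most $b$ slots are the loops. Cut the other cycles and the paths into segments of at most $b$ consecutive slots. This requires at most $2N+4m'/b$ segments, and property 2 follows.

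The steps inside a piece traverse a connected subgraph of $\mathcal H$. These subgraphs are edge-disjoint, since each edge is traversed only on leaving one particular slot. Their spanning trees give property 3. ∎

We also record a simple bound. If $A$ is doubly stochastic, $S$ is a set of slots and $f=u\circ\pi$, then
$$
\sum_{x,y\in S}A_{xy}(f_x-f_y)^2\le4\min_a\sum_{x\in S}(f_x-a)^2\le8\Delta\operatorname{Var}_{\pi(S)}(u). \tag{4}
$$

### 3.3 Two Classes of Small-Tree Preconditioners

#### 3.3.1 Weighted Trees of Any Size

**Theorem 9.** *For every integer $s\ge1$, the graph $\mathcal G$ has a fractional partition of size at most $s$ and cost at most $Cm$ such that $\Pi\succeq c\,Y_s$. In particular,*
$$
\kappa^2\le C\Big(1+\frac1{s\lambda}\Big)\le C\Big(1+\frac{\kappa(K)^2}{s}\Big).
$$

*Proof.* Put $t=\lfloor s/(4\Delta)\rfloor$. If $t=0$, use single edges, for which $\Pi=\mathcal L/2$. If $t>n$, use one spanning tree and single edges. Otherwise, take $t$-clusters of $\mathcal G$, let $\mathcal H$ be $\mathcal G$ with every edge doubled, and apply Corollary 8 with $b=t$. Since $Y_t^{\mathcal H}\succeq Y_t\succeq(t/s)Y_s$, we have
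$$
Y_s(u)\le CX_q(f)\qquad\text{for }u\in\mathcal U,\ f=u\circ\pi. \tag{5}
$$

*Short walks.* Put $Q_j=\sum_{x,y}(M^j)_{xy}(f_x-f_y)^2$ and $Q=t^{-1}\sum_{j=1}^{2t}Q_j$. Up to normalization, $Q_j$ is the mean squared $j$-step increment of a stationary process. Hence $|\sqrt{Q_{i+j}}-\sqrt{Q_j}|\le\sqrt{Q_i}$.

For $j\le t$, averaging $Q_j\le2Q_i+2Q_{i+j}$ over $1\le i\le t$ gives $Q_j\le4Q$. Subadditivity of $\sqrt{Q_j}$ then gives $Q_j\le4\lceil j/t\rceil^2Q$ for all $j$. The geometric time has second moment at most $3t^2$, so
$$
X_q(f)\le CQ. \tag{6}
$$

Give each walk $W=(x_0,\dots,x_j)$ with $1\le j\le2t$ the weight $y_W=t^{-2}\prod_iM_{x_{i-1}x_i}$, and discard the walks of weight zero. Then
$$
Q=t\sum_Wy_W(f_{x_0}-f_{x_j})^2 .
$$
The walks starting at a given slot have total weight $2/t$, and so do those ending there. The walks visiting it have total weight at most $5$. It follows that the walks with an endpoint over a given cluster have total weight at most $C$. The same holds for the walks meeting a given segment, since they either start in it or visit its first slot.

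*Few walks.* By (4), the walks inside a loop $S$ contribute at most $16\Delta\operatorname{Var}_{\pi(S)}(u)$ to $Q$. Every other walk $W$ stays within the segments. To it we associate a block diagonal matrix $A_W\succeq0$ with two blocks:

- The first is $(e_i-e_{i'})(e_i-e_{i'})^\top\in\mathbb R^{k\times k}$, where $V_i$ and $V_{i'}$ are the clusters at the ends of $W$.
- The second is the diagonal $0/1$ matrix, indexed by clusters and segments, that marks these clusters and the segments met by $W$.

By Corollary 8, these matrices have order $O(n/t)$. This is the purpose of freezing.

By [7, Theorem 3], any sum $A$ of positive semidefinite $d\times d$ matrices has a nonnegative reweighting $A'$ with $O(d)$ nonzero terms and $A\preceq A'\preceq\frac32A$. Apply this to $\sum_Wy_WA_W$. We obtain weights $y'_W$ supported on $O(n/t)$ walks. By the first block, the contribution to $Q$ does not decrease for any $u\in\mathcal U$. By the second, each cluster and each segment still carries weight at most $C$.

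*Trees.* Let $S_W$ be the union of $\pi(W)$ with $V_i$ and $V_{i'}$. This set is connected and has at most $2t+1+2\Delta t\le s+1$ vertices. For $u\in\mathcal U$ it satisfies $\operatorname{Var}_{S_W}(u)\ge\frac t2(u_i-u_{i'})^2$. By (5) and (6), the form
$$
P=\sum_Wy'_W\operatorname{Var}_{S_W}+\sum_{\text{loops }S}\operatorname{Var}_{\pi(S)}
$$
therefore satisfies $Y_s\le CP$ on $\mathcal U$.

A vertex lies in one cluster and has at most $2\Delta$ slots. So the sets in this sum that contain it have total weight at most $C$. In particular $P\preceq CI$, and Lemma 3 gives
$$
Y_s\preceq C\Big(P+\sum_i\operatorname{Var}_{V_i}\Big).
$$

Choose a spanning tree of each set appearing on the right, omitting singletons. Divide all weights by a constant, so that each edge carries weight at most one. Then fill each edge up to weight one with a single-edge tree. The cost is $O(n/t)\cdot s+O(n)+m=O(m)$. ∎

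#### 3.3.2 Unweighted Trees with Bounded Condition Number

**Size from the spectral gap.** When the clusters are much larger than $t$, most walks never leave their segment. We can then use the segments themselves as trees.

**Theorem 10.** *Suppose that $\mathcal G$ contains four edge-disjoint spanning subgraphs, each with spectral gap at least $\lambda_0>0$. Then $\mathcal G$ has an ordinary partition of size at most $C/\lambda_0$ with $\kappa\le C$.*

*Proof.* Call the subgraphs $\mathcal G_1,\dots,\mathcal G_4$. Put $t=\lceil1/\lambda_0\rceil$, which is at most $C/\lambda_0$, and $b=at$, where the integer $a=a(\Delta)$ is chosen below. Until then, no constant depends on $a$. If $b>n$, use a spanning tree and single edges. Otherwise take $b$-clusters of $\mathcal G_1$.

Since $\mathcal G_4$ is connected, it has a subgraph with the same odd-degree vertices as $\mathcal G_3$. Adding this subgraph to $\mathcal G_3$ gives an Eulerian graph $\mathcal H$ with spectral gap at least $\lambda_0$. Hence $Y_t^{\mathcal H}\succeq\frac12\operatorname{Var}_{\mathcal V}$. Corollary 8 gives
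$$
\|u\|^2\le C_1\sum_{x,y}R_{xy}(f_x-f_y)^2
$$
for all mean-zero $u\in\mathcal U$, where $f=u\circ\pi$ and $C_1=C_1(\Delta)\ge1$.

Let $P$ be the sum of the projections of the trees in Corollary 8. By (4), the pairs $x,y$ in a common piece contribute at most $8\Delta C_1P(u)$. The other pairs contribute at most $\sum_v\rho_vu_v^2$, where
$$
\rho_v=2C_1\sum_{x\in\pi^{-1}(v)}\ \sum_{y\text{ outside the piece of }x}(R_{xy}+R_{yx})\le8\Delta C_1 .
$$

To change pieces, the walk must step from the last slot of a segment. If we start unit mass at every slot, then the mass on these last slots is at most $Cn/b$ at every time. The expected number of steps is $t$. Therefore $\sum_v\rho_v\le Ctn/b=Cn/a$.

Finally, $\mathcal G_2$ has edge expansion at least $\lambda_0/2\ge a/(2b)$. For large enough $a$, both conditions of Lemma 4 hold with $\rho_0=8\Delta C_1$. The trees it provides lie in $\mathcal G_1\cup\mathcal G_2$, so they are edge-disjoint from those in $\mathcal H$. Adding the unused edges as single-edge trees gives a partition with $\Pi\succeq c\operatorname{Var}_{\mathcal V}$. ∎

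**Corollary 11.** *Every graph $\mathcal G$ has a $4$-fold partition of size at most $C/\lambda$ with $\kappa\le C$. If every edge has effective resistance at most $1/400$, with respect to unit conductances, then an ordinary partition with these properties exists.*

*Proof.* For the first claim, replace each edge by four parallel edges and apply Theorem 10.

For the second we use [13, Corollary 1.5]. It states that vectors with $\sum_ew_ew_e^\top=I$ and $\|w_e\|^2\le\delta$ can be split into $r$ classes, each with $\|\sum w_ew_e^\top\|\le(r^{-1/2}+\delta^{1/2})^2$. Take $w_e=\mathcal L^{-1/2}\nabla_e^\top$ in the space $\mathbf 1^\perp$, with $r=4$ and $\delta=1/400$. Each class has Laplacian at most $0.3025\,\mathcal L$, and hence at least $(1-3\cdot0.3025)\mathcal L\succeq\mathcal L/11$. Apply Theorem 10 again. ∎

**Size from the edge expansion.** By Theorem 2, a bounded condition number requires size $\Omega(1/h)$. Lemma 4 converts known routing theorems into nearly matching upper bounds. The *congestion* of a family of paths or flows is its largest load on an edge. We use three facts.

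- **(R1)** In a planar graph, a demand of $1/n$ between all pairs of vertices can be routed fractionally with congestion $O(1/h)$ [9].
- **(R2)** Suppose that a list of vertex pairs in a planar graph admits a flow of total value $\phi$ and congestion one, with at most one unit per pair. Then $\Omega(\phi)$ of the pairs can be joined by paths with congestion two [18].
- **(R3)** The vertices of any connected graph can be split into groups of size $O((\log n)^{O(1)}/\min\{h,1\})$ with the following property. Any list of pairs using each group at most once can be joined by paths with congestion $O(1)$. This is the grouping theorem in the journal version of [6], with all vertices as terminals.

These facts are used only in the next theorem.

**Theorem 12.** *There is $r=r(\Delta)$ such that $\mathcal G$ has an $r$-fold partition with $\kappa\le C$ and size at most $C(\log n)^{O(1)}/h$. If $\mathcal G$ is planar, size $C/h$ suffices.*

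*Proof.* By the existence of expanders, there is an absolute constant $d$ such that for each $k\ge2$ some multigraph on $k$ vertices has degrees at most $d$ and spectral gap at least one. Take $\varepsilon$ from Lemma 4 with $\rho_0=2\Delta d$, and put $\eta=\varepsilon/(8\Delta^2)$.

Let $b=\lceil1/(\varepsilon h)\rceil$. In the nonplanar case, enlarge $b$ if necessary to $d$ times the largest group size in (R3). If $n\le\Delta b$, use a spanning tree. Otherwise place such an expander $\Gamma$ on the $k\ge2$ clusters of a system of $b$-clusters.

We claim that all but $\eta k$ edges of $\Gamma$ can be realized by paths between the corresponding clusters, with congestion at most $C$.

In the nonplanar case, any $j$ clusters meet at least $jd$ groups. By Hall's theorem, we can choose $d$ vertices in every cluster, all in different groups. Then (R3) realizes all edges of $\Gamma$.

In the planar case, choose one representative in each cluster. For an edge of $\Gamma$, spread a unit of flow from each of its two representatives uniformly over its cluster, and from there uniformly over $\mathcal V$. Subtracting the two flows gives a unit flow between the representatives. By (R1), all these flows together have congestion $O(d+d/(bh))\le C$. Scale them down and apply (R2) repeatedly to the pairs not yet joined. A bounded number of rounds proves the claim.

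The paths have total length at most $Cm\le Cbk$. After discarding at most $\eta k$ more, each has length at most $Cb$. For every remaining path, take a spanning tree of its union with spanning trees of its two end clusters. These trees use each edge at most $C$ times. Let $P$ be the sum of their projections.

For mean-zero $u\in\mathcal U$,
$$
\|u\|^2\le\Delta b\sum_{ij\in\Gamma}(u_i-u_j)^2\le2\Delta P(u)+\sum_v\rho_vu_v^2,
$$
where $\rho_v$ is $2\Delta$ times the number of unrealized or discarded edges of $\Gamma$ at the cluster of $v$. We have $\rho_v\le\rho_0$ and $\sum_v\rho_v\le8\Delta^2\eta bk\le\varepsilon n$. Apply Lemma 4 to two further copies of $\mathcal G$. Then add single-edge trees until each edge is used exactly $r$ times. ∎

Theorem 12 extends the conclusion of the chain construction in [14] from grids to all planar graphs of bounded degree, at the price of bounded overlap. On the square grid, $1/h$ is of the order of the side length. So rows and columns already have the optimal size, up to a constant.

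### 3.4 Proximal Evaluation on Overlapping Trees

Overlap requires no new solver. Each tree keeps its own dual vector $p_l$. With inverse dual step size $\sigma$ and extrapolated primal iterate $\bar u$, the update is
$$
p_l^{+}=\arg\min_{\|p\|_\infty\le1}\ \theta_l\Big(\frac\sigma2\|K_l^\top(p-p_l)\|^2-\langle K_l\bar u,p\rangle\Big).
$$
The factor $\theta_l$ drops out. What remains is the tree subproblem of [14], with the original edge weights.

The weights $\theta_l$ enter only the primal update, through $\sum_l\theta_lK_l^\top p_l$. By (2), the step size condition of [16] holds whenever the product of the two inverse step sizes exceeds $\Delta$. With Theorem 9, a dual update therefore consists of independent problems of size at most $s$ and total size $O(m)$.

## 4 Sharpness

We test the bounds on two families of graphs. Both are built from a cubic graph $\mathcal G_0$ on $n_0$ vertices whose spectral gap is at least an absolute constant.

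### 4.1 Two Communities

The first family shows that Theorem 9 and Corollary 11 are optimal at every scale of $\lambda$.

**Proposition 13.** *Fix $0<\delta\le1$ and let $n_0\ge1/\delta$. Join two copies of $\mathcal G_0$ by $\lfloor\delta n_0\rfloor$ disjoint edges. Then $\lambda\asymp\delta$. Every fractional partition of size at most $s$, whatever its cost, has $\kappa^2\ge c\,(1+1/(s\lambda))$.*

*Proof.* Clearly $\lambda/2\le h\le\delta$. Let $u$ have means $a_1,a_2$ on the two copies. Its variances on the copies sum to at most $C\mathcal L(u)$. Comparing the ends of each joining edge with the two means gives $\delta n_0(a_1-a_2)^2\le C\mathcal L(u)$. Hence $\operatorname{Var}_{\mathcal V}(u)\le C\mathcal L(u)/\delta$. Thus $\lambda\asymp h\asymp\delta$, and the claim follows from Theorem 2 and $\kappa\ge1$. ∎

### 4.2 Subdivided Expanders

The second family shows that overlap cannot be avoided. For ordinary partitions, no function of $\lambda$ and $\Delta$ bounds the size needed for $\kappa\le C$.

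**Proposition 14.** *Replace every edge of $\mathcal G_0$ by a path with $\ell$ edges. Then $\lambda\ge c/\ell^2$. For fixed $\ell,s$ and sufficiently large $n_0$, every ordinary partition of size at most $s$ has $\kappa^2\ge\ell/27$.*

*Proof.* By Cauchy–Schwarz along the paths, the variance of $u$ on the original vertices is at most $C\ell\,\mathcal L(u)$. Comparing every other vertex with an end of its path gives $\operatorname{Var}_{\mathcal V}(u)\le C\ell^2\mathcal L(u)$. This proves the first claim. Note also that $m-n=m/(3\ell)$ and $m\le3n/2$.

Start with each tree of the partition as its own group, and call a group small if it has fewer than $\ell$ edges. Merge two small groups that share a vertex for as long as this is possible. Then attach each remaining small group to a large group that it touches. The resulting groups are connected, and there are at most $m/\ell$ of them. Their sizes are bounded in terms of $s$ and $\ell$.

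The numbers of vertices in the groups sum to at most $m+m/\ell$. So at most $m+m/\ell-n=4m/(3\ell)$ vertices are shared between groups.

For large $n_0$, some union of groups has a vertex set $A$ with $n/3\le|A|\le2n/3$. The trees in these groups contribute nothing to $\Pi(\mathbf 1_A)$. Any other tree contributes at most its number of vertices in $A$, and all of these are shared. Each vertex lies in at most three trees. Hence $\Pi(\mathbf 1_A)\le4m/\ell\le6n/\ell$, while $\operatorname{Var}_{\mathcal V}(\mathbf 1_A)\ge2n/9$. Now use (2). ∎

## 5 Conclusion

We have determined the worst-case trade-off between tree size and condition number on graphs of bounded degree. It is $\kappa^2\asymp1+1/(s\lambda)$, and it is attained at linear cost. A bounded condition number is reached by a fourfold partition of size $O(1/\lambda)$. On planar graphs, the optimal size is $\Theta(1/h)$.

Like the theorems of [14], our results concern the condition number, which does not account for the box constraint in (1). Our constants are large, and we have not run experiments or given a near-linear-time construction. It remains open whether Theorem 9 holds for all $s$ with $r$-fold partitions and bounded $r$, and whether two copies of each edge suffice in Corollary 11.

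## References

[1] Z. Allen-Zhu, Z. Liao, L. Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. *STOC*, 2015.

[2] N. Anari. Sampling directed Eulerian tours in $\widetilde O(m^{3/2})$ time. arXiv:2605.29566, 2026.

[3] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

[4] F. Bénézit, A. Dimakis, P. Thiran, M. Vetterli. Order-optimal consensus through randomized path averaging. *IEEE Trans. Inf. Theory*, 2010.

[5] A. Chambolle, T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vis.*, 2011.

[6] J. Chuzhoy. Routing in undirected graphs with constant congestion. *SIAM J. Comput.*, 2016.

[7] M. K. de Carli Silva, N. Harvey, C. Sato. Sparse sums of positive semidefinite matrices. *ACM Trans. Algorithms*, 2016. Theorem numbering as in arXiv:1107.0088.

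[8] J. Haddock, B. Jarman, C. Yap. Paving the way for consensus: convergence of block gossip algorithms. arXiv:2110.14609, 2021.

[9] P. Klein, S. Plotkin, S. Rao. Excluded minors, network decomposition, and multicommodity flow. *STOC*, 1993.

[10] V. Kolmogorov, T. Pock, M. Rolínek. Total variation on a tree. *SIAM J. Imaging Sci.*, 2016.

[11] L. C. Lau, R. Wang, H. Zhou. Spectral sparsification by deterministic discrepancy walk. *SOSA*, 2025.

[12] N. Loizou, P. Richtárik. Revisiting randomized gossip algorithms: general framework, convergence rates and novel block and accelerated protocols. arXiv:1905.08645, 2019.

[13] A. Marcus, D. Spielman, N. Srivastava. Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.*, 2015.

[14] T. Möllenhoff, Z. Ye, T. Wu, D. Cremers. Combinatorial preconditioners for proximal algorithms on graphs. *AISTATS*, 2018.

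[15] Y. Pilavcı, P.-O. Amblard, S. Barthelmé, N. Tremblay. Graph Tikhonov regularization and interpolation via random spanning forests. *IEEE Trans. Signal Inf. Process. Netw.*, 2021.

[16] T. Pock, A. Chambolle. Diagonal preconditioning for first order primal-dual algorithms in convex optimization. *ICCV*, 2011.

[17] V. Reis, T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. *SODA*, 2020.

[18] L. Séguin-Charbonneau, F. B. Shepherd. Maximum edge-disjoint paths in planar graphs with congestion 2. *Math. Program.*, 2021.

[19] W. Tansey, J. G. Scott. A fast and flexible algorithm for the graph-fused lasso. arXiv:1505.06475, 2015.

[20] M. Wainwright, T. Jaakkola, A. Willsky. MAP estimation via agreement on trees: message-passing and linear programming. *IEEE Trans. Inf. Theory*, 2005.

[21] Z. Ye, T. Möllenhoff, T. Wu, D. Cremers. Optimization of graph total variation via active-set-based combinatorial reconditioning. *AISTATS*, 2020.
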